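# The choice of centre for radial generalised Pareto distributions and return sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial generalised Pareto limits and return sets are built from polar coordinates about a centre chosen by the analyst. We study their dependence on that choice for a continuous, positive density on $\mathbb R^d$, $d\ge2$. Call a centre *regular* if the directional density is bounded and the densities of radial excesses converge, uniformly in the direction, to generalised Pareto densities with a continuous shape function. We show that the regular centres form a convex set and share one shape function, and that the isotropic return period of a remote point is asymptotically affine in the centre. The largest asymptotic log-ratio of the return periods assigned by two regular centres equals their Funk distance in this set. The proportion of exceedances on which they disagree is asymptotically at most their separation divided by the length of the chord through them, and this bound is attained. Every non-empty open convex set occurs as the interior of the set of regular centres. When all centres are regular, isotropic return sets are asymptotically free of the centre, whereas return sets based on radial quantiles never are. Finally, an exactly radial generalised Pareto tail with continuous parameters has a unique centre unless $d\ge3$ and its shape is identically $1/(d-2)$. We find all exceptions, and show that their centres form an ellipsoid.

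## 1 Introduction

A return period is a convenient way to report how unusual an event is. For multivariate events it requires an ordering of the sample space, and geometric extreme value theory obtains one from polar coordinates (Nolde and Wadsworth, 2022; Wadsworth and Campbell, 2024). Papastathopoulos et al. (2023) derive a Poisson limit for radially renormalised samples, together with the associated radial generalised Pareto distributions. They also define a class of return sets, with two distinguished members. One lies beyond a conditional quantile of the radius. The other, the *isotropic* return set, is entered in a uniformly distributed direction. Related contours are studied by Simpson and Tawn (2024).

All of these objects depend on a centre. Mackay and Jonathan (2023) show that, under certain conditions, the validity of an angular–radial model is unaffected by the functions used to measure radius and angle, but that it does depend on the margins. They also raise the practical question of where to put the origin, which is unavoidable when models are fitted on the scale of the data (Mackay et al., 2024). For multivariate regularly varying densities (de Haan and Resnick, 1987), a shift disappears in the limit. For light tails this reasoning fails, because a fixed shift is not negligible on the scale of the excesses.

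In this paper we ask which centres give a radial generalised Pareto limit, and how far two such centres can disagree about the return period of one observation. To our knowledge, neither question has been answered. We work with continuous, positive densities and with uniform convergence of the excess densities. In this setting the two questions have a common answer. The admissible centres form a convex set, and the disagreement is given exactly by the metric that Funk (1929) attached to a convex set. No smoothness of the density or of the norming functions is required.

Two classical facts suggest the form of the result. The points from which a set is starshaped form a convex set (see Hansen et al., 2020), and the Funk distance is a supremum of log-ratios of positive affine functions (see Papadopoulos and Troyanov, 2014). Our main step is to show that the limit assumption itself forces return periods to be asymptotically affine in the centre.

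Section 2 describes the admissible centres, compares their return sets and gives examples. Section 3 deals with estimated centres and with identifiability of the centre. Section 4 is a discussion, and the proofs are collected in Appendix A.

## 2 Theory

### 2.1 Notation and background

Throughout, $X$ has a continuous, strictly positive density $f$ on $\mathbb R^d$, $d\ge2$. The norm is Euclidean and $\omega$ is the area of $\mathbb S^{d-1}$. For a centre $m\in\mathbb R^d$, let
$$
w_m(x)=\frac{x-m}{|x-m|},\qquad W_m=w_m(X),\qquad p_m(r,w)=r^{d-1}f(m+rw).
$$
The direction $W_m$ has density $f_{W_m}(w)=\int_0^\infty p_m(r,w)\,dr$. The *isotropic return period* of $x$ about $m$ is
$$
\tau_m(x)=\Big\{\omega\int_{|x-m|}^\infty p_m(r,w_m(x))\,dr\Big\}^{-1}.
$$
The isotropic and quantile-based return sets of Papastathopoulos et al. (2023, Section 2.4), with period $T$ and centre $m$, are respectively
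$$
\mathsf X^\star_{T,m}=\{x:\tau_m(x)>T\},\qquad
\mathsf X_{T,m}=\{x:\omega f_{W_m}(w_m(x))\,\tau_m(x)>T\}.
$$
Since $\tau_m(x)$ is bounded when $x$ and $m$ are bounded, $\mathsf X^\star_{T,m}$ recedes to infinity as $T$ grows. For all large $T$, integration along rays gives
$$
\mathbb P\{\tau_m(X)>T,\ W_m\in dw\}=\frac{dw}{\omega T}.\tag{1}
$$
We write $h_\xi(z)=(1+\xi z)^{-1-1/\xi}$ for the standard generalised Pareto density, with $h_0(z)=e^{-z}$. As $f>0$, only $\xi\ge0$ can arise.

### 2.2 The set of regular centres

**Definition 1.** Let $a_m(r,w)=\int_r^\infty p_m(s,w)\,ds\,/\,p_m(r,w)$. The centre $m$ is *regular* if $f_{W_m}$ is bounded and there is a continuous $\xi:\mathbb S^{d-1}\to[0,\infty)$ such that
$$
\frac{p_m\{r+z\,a_m(r,w),w\}}{p_m(r,w)}\to h_{\xi(w)}(z),\qquad r\to\infty,\tag{2}
$$
uniformly in $w\in\mathbb S^{d-1}$ and locally uniformly in $z\ge0$. The set of regular centres is denoted by $\mathcal K$.

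The left side of (2) is the conditional density of the rescaled radial excess over $r$ in direction $w$. Condition (2) is thus uniform local attraction (Sweeting, 1985), imposed uniformly in the direction, as in Section 2.5 of Papastathopoulos et al. (2023).

For distinct $m,m'\in\mathcal K$, let
$$
\ell(m,m')=\sup\Big\{t\ge0:\ m+t\,\frac{m-m'}{|m-m'|}\in\mathcal K\Big\}\in[0,\infty].
$$
This is how far $\mathcal K$ extends beyond $m$, as seen from $m'$.

**Theorem 1.**

*(i) The set $\mathcal K$ is convex, and all regular centres have the same shape function.*

*(ii) If $m_1,\dots,m_k\in\mathcal K$ and $\theta_1,\dots,\theta_k$ are positive with sum one, then*
$$
\tau_{\theta_1m_1+\dots+\theta_km_k}(x)\sim\theta_1\tau_{m_1}(x)+\dots+\theta_k\tau_{m_k}(x),\qquad |x|\to\infty,
$$
*uniformly over weights that are bounded away from zero.*

*(iii) For distinct $m,m'\in\mathcal K$, with the conventions $1/0=\infty$ and $1/\infty=0$,*
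$$
\limsup_{|x|\to\infty}\frac{\tau_{m'}(x)}{\tau_m(x)}=1+\frac{|m-m'|}{\ell(m,m')}.\tag{3}
$$

The proof is in Appendix A.2. The logarithm of the right side of (3) is the Funk distance from $m'$ to $m$ in $\mathcal K$. Because (3) is an equality, knowing where the limit theory applies determines the worst disagreement between return periods. Conversely, the return periods about two regular centres locate the ends of the chord of $\mathcal K$ through them.

**Corollary 1.** *Two distinct regular centres satisfy $\tau_m\sim\tau_{m'}$ at infinity if and only if every point of the line through them is regular. If $\mathcal K\neq\emptyset$ and $\xi>0$ everywhere, then $\mathcal K$ is an affine subspace.*

### 2.3 Return sets about different centres

Equation (3) concerns the least favourable observation. For a typical exceedance, the relevant quantity is
$$
\Delta_T(m,m')=\mathbb P\big(X\notin\mathsf X^\star_{T,m'}\mid X\in\mathsf X^\star_{T,m}\big).
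$$
By (1), it is symmetric in $m$ and $m'$ for large $T$.

**Theorem 2.** *Let $m,m'\in\mathcal K$ be distinct, and let $\bar\ell\in(0,\infty]$ be the length of the chord of $\mathcal K$ through them.*

*(i) The isotropic return sets satisfy*
$$
\limsup_{T\to\infty}\Delta_T(m,m')\le |m-m'|/\bar\ell.\tag{4}
$$

*(ii) If the chord is a whole line, the quantile-based return sets satisfy*
$$
\lim_{T\to\infty}\mathbb P\big(X\notin\mathsf X_{T,m'}\mid X\in\mathsf X_{T,m}\big)=\frac12\int_{\mathbb S^{d-1}}|f_{W_m}-f_{W_{m'}}|\,dw>0 .
$$

See Appendix A.3 for the proof. When $\mathcal K=\mathbb R^d$, the isotropic return sets are therefore asymptotically determined by the distribution alone. The quantile-based sets about any two distinct centres continue to differ, however large the return period.

### 2.4 Which sets of centres occur

Under a monotonicity condition, one regular centre makes all centres regular.

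**Proposition 1.** *Suppose that for each bounded set $A$ there is a ball outside which $f$ is non-increasing along every ray from a point of $A$. Then $\mathcal K$ is empty or equal to $\mathbb R^d$.*

The condition holds when $f$ has convex superlevel sets. It also holds for homothetic densities (Balkema and Nolde, 2010) with a decreasing generator and a positive Lipschitz gauge. For instance, the normal and Student-$t$ densities satisfy (2) about their points of symmetry, so $\mathcal K=\mathbb R^d$ for both.

A classical copula shows that $\mathcal K$ can be smaller, even on Laplace margins.

**Example 1.** For $0<\gamma<1$, take the distribution of Gumbel (1960) with survival function $\exp(-y_1-y_2-\gamma y_1y_2)$, $y_1,y_2\ge0$, and transform it to standard Laplace margins. Then
$$
(-\infty,c)^2\subseteq\mathcal K\subseteq(-\infty,c\,]^2,\qquad c=1/\gamma+\log2 .
$$
By (3), moving the centre from the origin to $(0,-c)$ asymptotically doubles the return period of some remote observations. Moving it to $(0,t)$ with $t>c$ destroys convergence (2).

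In general, convexity is the only restriction on the interior of $\mathcal K$.

**Proposition 2.** *Among smooth positive densities with $-\log f(x)=|x|+O(\log|x|)$ at infinity:*

*(i) for each non-empty open convex set $C$, there is one with $C\subseteq\mathcal K\subseteq\overline C$;*

*(ii) there is one, with a pair of regular centres, for which $\bar\ell<\infty$ and equality holds in (4).*

Appendix A.4 contains the proofs of both propositions and the calculations for Example 1. All densities in Proposition 2 have the unit ball as limit set, so the limit set does not determine $\mathcal K$.

## 3 Implications for statistical inference

### 3.1 Estimated centres

Theorem 1 allows the centre to be estimated from the sample, with no condition on the rate of estimation.

**Corollary 2.** *Let $X_1,\dots,X_n$ be independent copies of $X$, let $\hat m_n$ be a random centre, and let $T_n\to\infty$. Suppose either that $\hat m_n$ converges in probability to an interior point $m$ of $\mathcal K$, or that $\mathcal K=\mathbb R^d$, $\hat m_n=O_{\mathbb P}(1)$ and $m$ is arbitrary. Then the number of observations in the symmetric difference of $\mathsf X^\star_{T_n,\hat m_n}$ and $\mathsf X^\star_{T_n,m}$ is $o_{\mathbb P}(n/T_n)$.*

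This is proved in Appendix A.3. When $T_n$ is proportional to $n$, the two centres select exactly the same observations with probability tending to one.

### 3.2 Identifiability of the centre

Fitted models treat the limit as exact beyond a threshold.

**Definition 2.** The centre $m$ is *exact* if, for some $r_0$ and continuous functions $\pi>0$, $\sigma>0$ and $\xi\ge0$ on $\mathbb S^{d-1}$,
$$
p_m(r,w)=\pi(w)\,h_{\xi(w)}\{(r-r_0)/\sigma(w)\},\qquad r>r_0 .
$$

In other words, the tail of $X$ is radial generalised Pareto about $m$. By threshold stability, nothing is lost by taking the location set to be a ball. Exact centres are regular.

Such a tail need not determine its centre. Let $d\ge3$, and let $f(x)$ be proportional to $(|x|^2-1)^{-(d-1)}$ for large $|x|$. If $|m|=1$, then $|m+rw|^2-1=r(r+2m\cdot w)$, so $p_m(r,w)$ is proportional to $(r+2m\cdot w)^{-(d-1)}$. Every point of the unit sphere is therefore an exact centre. All failures of uniqueness are of this kind.

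**Theorem 3.** *Suppose that $f$ has more than one exact centre. Then $d\ge3$ and $\xi\equiv1/(d-2)$. Moreover, there are $1\le k\le d$ and affine coordinates $(u,y)\in\mathbb R^k\times\mathbb R^{d-k}$ in which the set of exact centres is $\{(u,0):|u|=1\}$ and, outside a compact set,*
$$
f(u,y)\propto\big\{|u+c(y)|^2+a(y)^2+b(y)-1\big\}^{-(d-1)}.\tag{5}
$$
*Here $a$, $b$ and the $\mathbb R^k$-valued function $c$ are continuous and positively homogeneous of degree one, and $a(y)>0$ for $y\ne0$. Conversely, for $d\ge3$ and any density of this form, every point $(u,0)$ with $|u|=1$ is an exact centre.*

In particular, an exact centre is unique when $d=2$, and also for every radial exponential tail. The proof, in Appendix A.5, treats the rays from two centres as coordinate lines. This gives a functional equation of the type met in the theory of conditionally specified distributions (Arnold et al., 1999).

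## 4 Discussion

The results give a reason for preferring isotropic return sets that does not rest on their appearance. If the radial limit holds uniformly about every centre, these sets forget the centre, while quantile-based sets retain it through the directional density. If the limit holds only about some centres, (3) and (4) quantify the effect of the choice and favour centres lying deep inside $\mathcal K$.

Our arguments use positivity of $f$ and uniform convergence of the excess densities. They do not cover negative shape parameters, nor weak convergence of the excesses in almost every direction. We also leave open which boundary points of a convex set can be regular, and how to estimate $\mathcal K$ from data.

## Appendix A Proofs

### A.1 Regularity in terms of dilations

Let $U(x)=-\log\{|x|^df(x)\}$. Write $D^m_sx=m+e^s(x-m)$ for the dilation about $m$ with *log-ratio* $s$. Unless stated otherwise, limits are taken as $|x|\to\infty$. The first lemma is a uniform version of standard univariate arguments (de Haan and Ferreira, 2006, Chapter 1).

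**Lemma 1.** *Let $\xi\ge0$ be continuous. The centre $m$ is regular with shape $\xi$ if and only if there is a positive function $\Lambda$ such that*
$$
\frac1{\Lambda(x)}-\xi\Big(\frac x{|x|}\Big)\to0,\qquad U\big(D^m_{u/\Lambda(x)}x\big)-U(x)\to u,\tag{A.1}
$$
*locally uniformly in $u\in\mathbb R$. In that case $f_{W_m}$ is continuous and*
$$
\Lambda\big(D^m_{u/\Lambda(x)}x\big)\sim\Lambda(x),\qquad \tau_m(x)\sim\Lambda(x)e^{U(x)}/\omega,\tag{A.2}
$$
*the first relation being locally uniform in $u$. Furthermore, if $|x_n|\to\infty$ and $s_n$ is bounded, then*
$$
s_n\Lambda(x_n)\to c\in[-\infty,\infty]\quad\Longrightarrow\quad U(D^m_{s_n}x_n)-U(x_n)\to c.\tag{A.3}
$$

*Proof.* Suppose that $m$ is regular, and drop $m$ and $w$ from the notation. Integrating (2) over $[0,z]$ shows that the ratio of the tail integrals of $p$ at $r+za(r)$ and at $r$ tends to $(1+\xi z)^{-1/\xi}$. Hence, uniformly in $w$,
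$$
a\{r+za(r)\}/a(r)\to1+\xi z.\tag{A.4}
$$
Choose $r_0$ so that the error in (A.4) is at most $\varepsilon$ for $r\ge r_0$ and $0\le z\le1$. Let $r_{j+1}=r_j+a(r_j)$; this sequence tends to infinity because $a$ is positive and continuous in $r$. Summation gives
$$
|a(r_j)-a(r_0)-\xi(r_j-r_0)|\le\varepsilon(r_j-r_0).
$$
On $[r_j,r_{j+1}]$ we also have $|a(r)-a(r_j)-\xi(r-r_j)|\le\varepsilon a(r_j)$. Since $f_{W_m}$ is bounded, $a(r_0)$ is bounded in $w$. It follows that $a(r)/r\to\xi$ uniformly.

Put $\Lambda=r/a(r)$. For $u\ge0$ we have $re^{u/\Lambda}=r+za(r)$, where $z\to(e^{\xi u}-1)/\xi$, read as $u$ when $\xi=0$. By (2), the increment of $U$ in (A.1) tends to $(1+\xi)u-\xi u=u$. By (A.4), the first relation in (A.2) holds for $u\ge0$.

For negative $u$, fix $C>0$. The function $1/\Lambda$ is bounded and continuous along rays, so each remote $x$ equals $D^m_{C/\Lambda(x')}x'$ for a remote $x'$ on the same ray. Then $\Lambda(x')\sim\Lambda(x)$, and the limit at $x'$ gives (A.1) at $x$ for $-C/2\le u\le0$.

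Conversely, assume (A.1). Let $y=D^m_{u/\Lambda(x)}x$ and $s=1/\max\{\Lambda(x),\Lambda(y)\}$. The increment $U(D^m_sy)-U(y)$ equals both $s\Lambda(x)+o(1)$ and $s\Lambda(y)+o(1)$. This proves the first relation in (A.2).

Far out, each step $x\mapsto D^m_{1/\Lambda(x)}x$ therefore raises $U$ by at least $3/4$ and changes $\log\Lambda$ by at most $1/4$. Successive steps exhaust the ray, since $U$ is continuous. Their contributions to the following integral are dominated by a geometric series, and so
$$
\frac1{\tau_m(x)}\sim\omega\int_0^\infty e^{-U(D^m_sx)}\,ds\sim\frac{\omega\, e^{-U(x)}}{\Lambda(x)} .
$$
This completes (A.2). It also shows that $f_{W_m}$ is bounded and that $r/a(r)\sim\Lambda$. Reversing the change of variable from $z$ to $u$ gives (2).

The derivative of $\log\tau_m$ with respect to $\log r$ is $r/a(r)$, which is eventually bounded away from zero. Thus $1/\tau_m\to0$ uniformly, and $f_{W_m}$ is continuous.

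For finite $c$, (A.3) is contained in (A.1). For $c=\infty$, take a first step of log-ratio $C/\Lambda(x_n)$, then steps as above, and finally a partial step. The total increment is at least $C-o(1)$, and $C$ is arbitrary. For $c=-\infty$, take the steps inwards. All points visited are remote because $s_n$ is bounded. ∎

The proof of (A.2) is uniform over any bounded family of centres for which (A.1) holds uniformly. For $m\in\mathcal K$, we write $\Lambda_m$ for a function satisfying (A.1).

### A.2 Proofs of Theorem 1 and Corollary 1

Given centres $m_1,\dots,m_k$, we use the coordinates
$$
x[s_1,\dots,s_k]=\frac{x-\sum_is_im_i}{1-\sum_is_i},\qquad \sum_is_i<1 .\tag{A.5}
$$
Changing $s_i$ alone applies a dilation about $m_i$, whose log-ratio is the increment of $-\log(1-\sum_js_j)$.

The key fact is that the rate of decay seen from one centre is stable under short moves away from another.

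**Lemma 2.** *Let $m,m'\in\mathcal K$ and $|x_n|\to\infty$. If $\Lambda_m(x_n)+\Lambda_{m'}(x_n)=O(M_n)$ and $s_n=O(1/M_n)$, then*
$$
\Lambda_{m'}(D^m_{s_n}x_n)=\Lambda_{m'}(x_n)+o(M_n).
$$

*Proof.* We may pass to subsequences, so assume $x_n/|x_n|\to w$. Note that $M_n$ is bounded away from zero. If the shape function of $m'$ is positive at $w$, both values of $\Lambda_{m'}$ tend to its reciprocal, and we are done.

Otherwise $M_n\to\infty$. Use (A.5) with the centres $m,m'$, and write $D^m_{s_n}x_n=x_n[\sigma_n/M_n,0]$. We may assume that the $\sigma_n$ all have one sign and that
$$
\sigma_n\to\sigma,\qquad \frac{\Lambda_m(x_n)}{M_n}\to\lambda,\qquad \frac{\Lambda_{m'}(x_n)}{M_n}\to\lambda',\qquad \frac{\Lambda_{m'}(D^m_{s_n}x_n)}{M_n}\to\mu\in[0,\infty],
$$
with $\sigma,\lambda,\lambda'$ finite. Let $F_n(s,t)=U(x_n[s/M_n,t/M_n])-U(x_n)$. For fixed $t\neq0$, (A.3) gives
$$
F_n(0,t)\to\lambda't,\qquad F_n(\sigma_n,0)\to\lambda\sigma,\qquad F_n(\sigma_n,t)-F_n(\sigma_n,0)\to\mu t .
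$$
The passage from $(0,t)$ to $(\sigma_n,t)$ is a dilation about $m$ whose log-ratio has the sign of $\sigma_n$. By (A.3), the limit of $F_n(\sigma_n,t)-F_n(0,t)$ has this sign or is zero. Hence $\lambda\sigma+(\mu-\lambda')t$ does not change sign as $t$ ranges over $\mathbb R\setminus\{0\}$. This forces $\mu=\lambda'$. ∎

*Proof of Theorem 1.*

**Step 1: the shape function.** Let $m$ be regular with shape $\xi$. By (A.3), $U(D^m_1x)-U(x)\to1/\xi(w)\in(0,\infty]$ as $|x|\to\infty$ and $x/|x|\to w$. Sum these increments along rays from $m$, starting in a large fixed annulus, on which $U$ is bounded. This gives $U(x)/\log|x|\to1/\xi(w)$. The left side does not involve $m$, so neither does $\xi$.

**Step 2: an affine expansion.** Let $m_1,\dots,m_k\in\mathcal K$. For real weights $\theta_i$ with sum one, put
$$
m_\theta=\sum_i\theta_im_i,\qquad \Lambda_\theta=\sum_i\theta_i\Lambda_{m_i},\qquad M=\max_i\Lambda_{m_i}.
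$$
We claim that, locally uniformly in $(u,\theta)$,
$$
U\big(D^{m_\theta}_{u/M(x)}x\big)-U(x)=u\,\frac{\Lambda_\theta(x)}{M(x)}+o(1).\tag{A.6}
$$
Let $v=u/M(x)$, which is bounded. We have $D^{m_\theta}_vx=x[(1-e^{-v})\theta]$. Move to this point from $x=x[0]$ one coordinate at a time, making the negative changes first so that the sum of the coordinates stays below one. This expresses the move as successive dilations about the $m_i$, with log-ratios $v_i$ satisfying
$$
\sum_iv_i=v,\qquad v_i=\theta_iv+O(v^2).
$$
By repeated use of Lemma 2, each $\Lambda_{m_j}$ equals $\Lambda_{m_j}(x)+o\{M(x)\}$ at all intermediate points. By (A.1), the left side of (A.6) is therefore $\sum_iv_i\Lambda_{m_i}(x)+o(1)$.

Now consider any sequence with $x/|x|\to w$. If $\xi(w)=0$, then $v\to0$, and (A.6) follows from $v_i=\theta_iv+O(v^2)$. If $\xi(w)>0$, all the $\Lambda_{m_i}(x)$ have the same limit, and (A.6) follows from $\sum_iv_i=v$.

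**Step 3: parts (i) and (ii).** Suppose that $\liminf\Lambda_\theta/M>0$. The same two cases show that $1/\Lambda_\theta(x)-\xi(x/|x|)\to0$. By (A.6), $\Lambda_\theta$ then satisfies (A.1) for the centre $m_\theta$. Lemma 1 gives
$$
m_\theta\in\mathcal K,\qquad \tau_{m_\theta}\sim\Lambda_\theta e^U/\omega\sim\sum_i\theta_i\tau_{m_i}.
$$
For positive weights we have $\Lambda_\theta/M\ge\min_i\theta_i$. This proves convexity and (ii), including the uniformity.

If instead $\liminf\Lambda_\theta/M<0$, then (A.6) with $u=1$ contradicts (A.3), so $m_\theta\notin\mathcal K$.

**Step 4: part (iii).** Let $\rho$ be the left side of (3). By (A.2), $\rho=\limsup\Lambda_{m'}/\Lambda_m$. For $t>0$, apply Step 3 to $m,m'$ with weights $1+t$ and $-t$. The point $m+t(m-m')$ is regular if $\rho<1+1/t$, and is not regular if $\rho>1+1/t$. Hence the right side of (3) equals $\max(\rho,1)$.

Finally, suppose that $\rho<\rho_0<1$. Then $\{\tau_{m'}>T\}\subseteq\{\tau_m>T/\rho_0\}$ for large $T$, which contradicts (1). So $\rho\ge1$. ∎

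The first assertion of Corollary 1 follows by applying (3) in both orders. If $\xi>0$ everywhere, (A.1) and (A.2) give $\tau_m\sim\tau_{m'}$ for all $m,m'\in\mathcal K$, which proves the second.

### A.3 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* (i) Let $L=\tau_{m'}/\tau_m$. Write $\mathbb P_T$ and $\mathbb P'_T$ for the laws of $X$ given $\tau_m(X)>T$ and given $\tau_{m'}(X)>T$. By (1), under $\mathbb P_T$ the variable $Z=\tau_m(X)/T$ is independent of $W_m$, and $\mathbb P_T(Z>z)=1/z$ for $z\ge1$.

Fix $C>1$, and consider the segment of a ray from $m$ on which $T\le\tau_m\le CT$. By (A.1) and (A.2), $\Lambda_m$ is asymptotically constant there, and any two of its points differ by a dilation of log-ratio $O(1/\Lambda_m)$. If $L\le2$ somewhere on the segment, Lemma 2 with $M_n=\Lambda_m(x_n)$ shows that $L$ varies by $o(1)$ along it. In every case, therefore, $\min(L,1)$ varies by $o(1)$, uniformly over the rays.

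Under $\mathbb P_T$, the event $\tau_{m'}(X)\le T$ is the event $Z\min(L,1)\le1$. Conditioning on $W_m$ and then letting $C\to\infty$, we obtain
$$
\Delta_T=\mathbb E_T(1-L)_++o(1).\tag{A.7}
$$
Put $\delta=|m-m'|$, $\ell=\ell(m,m')$ and $\ell'=\ell(m',m)$, so that $\bar\ell=\ell+\delta+\ell'$. By (3), (A.7) and symmetry,
$$
\Delta_T\le\frac{\delta}{\delta+\ell'}\,\mathbb P_T(L<1)+o(1),\qquad
\Delta_T\le\frac{\delta}{\delta+\ell}\,\mathbb P'_T(L>1)+o(1).
$$
If $\ell$ or $\ell'$ is infinite, then $\Delta_T\to0$.

Otherwise, note that $\{\tau_{m'}>T,\ L>1\}$ is the disjoint union of $\{\tau_m>T,\ L>1\}$ and $\{\tau_{m'}>T\ge\tau_m\}$. Thus $\mathbb P'_T(L>1)=\mathbb P_T(L>1)+\Delta_T$. The two inequalities now give
$$
\Delta_T\,(2\delta+\ell+\ell')/\delta\le1+\Delta_T+o(1),
$$
which is (4).

(ii) By Corollary 1, $\tau_{m'}\sim\tau_m$. Also $w_{m'}-w_m\to0$, and both directional densities are positive and continuous. Hence $\mathsf X_{T,m'}$ is described by the inequality $\omega f_{W_{m'}}(w_m)\tau_m>T\{1+o(1)\}$, with a uniform error. By (1), the conditional probability tends to $\int(f_{W_m}-f_{W_{m'}})_+\,dw$, which is the stated limit.

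Off the line through the centres, $(m'-m)\cdot\{w_m(x)-w_{m'}(x)\}>0$. So $W_m$ and $W_{m'}$ have different means, and the limit is positive. ∎

*Proof of Corollary 2.* Fix $\varepsilon>0$. In the first case, place $m$ in the interior of a simplex with regular vertices. By Theorem 1(ii), there is a bounded neighbourhood $A$ of $m$ such that $|\log(\tau_{m'}/\tau_m)|\le\varepsilon$ outside a fixed ball, for all $m'\in A$. In the second case the same holds for any bounded set $A$, by Theorem 1(ii) for a large simplex and Corollary 1.

For large $n$ and $\hat m_n\in A$, the symmetric difference thus lies in the non-random set $\{e^{-\varepsilon}T_n<\tau_m\le e^{\varepsilon}T_n\}$. By (1), this set has probability $(e^\varepsilon-e^{-\varepsilon})/T_n$. Markov's inequality completes the proof. ∎

### A.4 Proofs for Section 2.4

*Proof of Proposition 1.* After a translation, assume $0\in\mathcal K$, and let $m$ be arbitrary. For $t\ne0$,
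$$
D^0_{s+t}=D^c_t\circ D^m_s,\qquad c=\frac{1-e^s}{1-e^{-t}}\,m .
$$
Take $s=u/\Lambda_0(x)$ and $t=\pm\varepsilon/\Lambda_0(x)$. For fixed $\varepsilon$ and bounded $u$, the point $c$ stays bounded. So, for remote $x$,
$$
f\big(D^0_{(u+\varepsilon)/\Lambda_0(x)}x\big)\le f\big(D^m_{u/\Lambda_0(x)}x\big)\le f\big(D^0_{(u-\varepsilon)/\Lambda_0(x)}x\big).
$$
It follows that $U(D^m_{u/\Lambda_0(x)}x)-U(x)=u+O(\varepsilon)+o(1)$. Hence (A.1) holds for $m$ with $\Lambda=\Lambda_0$. ∎

*Calculations for Example 1.* Let $H$ be the cumulative hazard of the Laplace law, so that $H(t)=t+\log2$ for $t\ge0$ and $H(t)=-\log(1-e^t/2)$ for $t<0$. With $P=\{1+\gamma H(x_1)\}\{1+\gamma H(x_2)\}$, the density is
$$
f(x)=(P-\gamma)\,e^{-(P-1)/\gamma}H'(x_1)H'(x_2).
$$
Fix $m=(m_1,m_2)$, and let a dot denote the derivative in the log-ratio along a ray from $m$. Put
$$
q_i(t)=\frac{(t-m_i)H'(t)}{1/\gamma+H(t)},\qquad
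\Lambda=\frac P\gamma\{q_1(x_1)+q_2(x_2)\}+x_1^-+x_2^-,\qquad N=P+x_1^-+x_2^-,
$$
where $t^-=\max(-t,0)$. Each $q_i$ is bounded, and tends to $1$ at $+\infty$ and to $0$ at $-\infty$. We have $N\to\infty$. Differentiation gives $\dot U=\Lambda+O(1)$, $\dot\Lambda=O(N)$ and $\dot N=O(N)$ almost everywhere on each ray.

The function $t+\{1/\gamma+H(t)\}/H'(t)$ has derivative $2$ for $t>0$, and derivative $2-2e^{-t}\{1/\gamma+H(t)\}<0$ for $t<0$. Its minimum is therefore its value $c$ at zero. So $\inf q_i>-1$ when $m_i<c$.

Suppose that $m_1,m_2<c$. Along a sequence on which a coordinate tends to $+\infty$, we have $\liminf(q_1+q_2)>0$. Along one on which both coordinates are bounded above, $P$ is bounded. In both cases $\liminf\Lambda/N>0$. Hence $\dot\Lambda=O(\Lambda)$, and (A.1) holds with $\xi=0$.

If $m_2>c$, then $q_2(0)<-1$, so $\Lambda/N$ has a negative limit along the positive first axis. There $U$ falls by a fixed amount under a dilation of log-ratio $1/N$, contrary to (A.3). The case $m_1>c$ is symmetric. ∎

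*Proof of Proposition 2.* Both parts use one construction. Let $\eta_k$ and $\Theta_k$ be smooth functions on $\mathbb S^{d-1}$, let $\phi_k$ be smooth and $1$-periodic, and let $N_k\ge k$ bound their $C^2$ norms. Take $A_k=N_k^5$ and $R_k\ge\exp(A_k^2)$, growing so fast that the intervals $|r-R_k|\le2A_k^2$ are disjoint and lie in $(1,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
$$
B(rw)=\sum_kA_k\,\chi\Big(\frac{r-R_k}{A_k^2}\Big)\eta_k(w)\,\phi_k\Big(\frac{R_k^2\,\Theta_k(w)}{A_k}\Big),\qquad f(x)\propto e^{-(1+|x|^2)^{1/2}-B(x)} .
$$
On the $k$th shell, $|B|\le A_kN_k^2=o(A_k^2)$. Hence $B=O(\log r)$.

Let $x=rw$ move at unit speed along a ray from a fixed $m$. Then
$$
r'=1+O(r^{-2}),\qquad w'=-\frac{m-(m\cdot w)w}{r\,|x-m|},\qquad |r''|+|w''|=O(r^{-3}).
$$
The first derivative of $-\log f$ along the ray is therefore
$$
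\lambda_m(x)=1-\chi\,\eta_k\,\phi_k'\,\nabla\Theta_k\cdot m+o(1),
$$
where $\nabla$ is the spherical gradient and the middle term is absent between shells. The second derivative is $O(N_k^4/A_k)+o(1)=o(1)$. Set
$$
g(m)=\limsup_{k\to\infty}\ \max_{w,t}\ \eta_k(w)\,\phi_k'(t)\,\nabla\Theta_k(w)\cdot m .
$$

If $g(m)<1$, then $\liminf\lambda_m>0$, and (A.1) holds with $\Lambda_m=|x-m|\lambda_m$ and $\xi=0$.

If $g(m)>1$, then for infinitely many $k$ a maximising pair $(w,t)$ has $|\nabla\Theta_k(w)|\ge1/(|m|N_k^2)$. The argument of $\phi_k$ then runs through a full period within distance $O(A_kN_k^2/R_k^2)$ of $w$. So $\liminf\lambda_m<0$, and (A.3) fails on outward segments of unit length. We conclude that
$$
\{g<1\}\subseteq\mathcal K\subseteq\{g\le1\}.
$$

(i) After a translation, assume $0\in C$. Let $(v_k)$ be a sequence in the compact polar set $C^\circ$ that has every point of $C^\circ$ as a limit point. Take $\Theta_k(w)=v_k\cdot w$. Let $\eta_k$ have values in $[0,1]$, equal one where $v_k\cdot w=0$, and vanish where $|v_k\cdot w|\ge1/k$. Let $\phi_k'$ have range $[-1/k,1]$. Then $\nabla\Theta_k=v_k+O(1/k)$ on the support of $\eta_k$. Thus $g(m)=\max_{v\in C^\circ}v\cdot m$, which is the gauge of $C$.

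(ii) Fix a unit vector $e$. Let $\eta_k$ have values in $[0,1]$, vanish near $\pm e$, and equal one outside a set of measure $o(1)$. Take $\Theta_k(w)=\operatorname{artanh}(e\cdot w)$ near the support of $\eta_k$, so that $\nabla\Theta_k\cdot e=1$ there. Let $|\phi_k'|\le1$, with each of the values $\pm1$ taken on a fraction $1/2-o(1)$ of the period. Then $g(te)=|t|$, so the chord of $\mathcal K$ along $e$ has length $2$.

Take $m=0$ and $m'=te$ with $0<t<1$. By (A.2),
$$
L=1-t\chi\eta_k\phi_k'+o(1),\qquad \log\tau_0=r+B-(d-1)\log r+O(1).
$$
For $T=\tau_0(R_ke)$, the law $\mathbb P_T$ therefore concentrates on the part of the $k$th shell where $\chi=1$. The direction is uniform and $R_k^2/A_k\to\infty$, so the argument of $\phi_k$, taken modulo one, tends to the uniform law in total variation. By (A.7), $\Delta_T\to t/2=|m-m'|/\bar\ell$ along this sequence. ∎

### A.5 Proof of Theorem 3

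After a similarity, suppose that $0$ and a unit vector $e$ are exact centres. By Theorem 1(i), they have the same shape function.

**Step 1: the line through the centres.** Both $r^{d-1}f(re)$ and $(r-1)^{d-1}f(re)$ have generalised Pareto form for large $r$, with shape $\xi=\xi(e)$. Subtracting their logarithmic derivatives gives, for some constants $c_0$ and $c_1$,
$$
\frac{d-1}{r}-\frac{d-1}{r-1}=\frac{1+\xi}{\xi r+c_1}-\frac{1+\xi}{\xi r+c_0}.
$$
This is an identity between rational functions. Comparing poles and residues gives $\xi>0$ and $1+1/\xi=d-1$. Hence $d\ge3$ and $\xi(e)=1/(d-2)$.

**Step 2: the shape is constant.** Fix a unit vector $n\perp e$. On the half-plane $\{ue+hn:h>0\}$, use the coordinates $\alpha=u/h$ and $\beta=(u-1)/h$, so that $h=1/(\alpha-\beta)$. Rays from $0$ have $\alpha$ constant, and rays from $e$ have $\beta$ constant. On each ray the radius is proportional to $h$.

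Suppose that $\xi>0$ in the direction of $\alpha_0e+n$. For $\alpha$ near $\alpha_0$, let $\kappa(\alpha)$ be the value of $1+1/\xi$ in the direction of $\alpha e+n$. For $\alpha>\beta$, both near $\alpha_0$, the two expressions for $\log(h^{d-1}f)$ give
$$
\gamma_0(\alpha)-\kappa(\alpha)\log\{h+\zeta_0(\alpha)\}=\gamma_1(\beta)-\kappa(\beta)\log\{h+\zeta_1(\beta)\},\tag{A.8}
$$
with continuous $\gamma_i$ and $\zeta_i$.

Fix three values of $\beta$ slightly below $\alpha_0$. Then (A.8) becomes three equations for $(\gamma_0,\kappa,\zeta_0)(\alpha)$, analytic in these unknowns and in $\alpha$. Their Jacobian is non-singular, because a non-trivial linear combination of $1$, $\log z$ and $1/z$ has at most two positive zeros. By the implicit function theorem and continuity, $\gamma_0$, $\kappa$ and $\zeta_0$ are analytic near $\alpha_0$. Exchanging the roles of $\alpha$ and $\beta$ gives the same for $\gamma_1$ and $\zeta_1$.

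Now set $\beta=\alpha_0$ and $\alpha=\alpha_0+t$, and use $\log(h+\zeta)=\log(1+t\zeta)-\log t$. By (A.8), the function
$$
\{\kappa(\alpha_0+t)-\kappa(\alpha_0)\}\log t
$$
extends analytically across $t=0$. This is possible only if $\kappa$ is constant near $\alpha_0$.

On each open half great circle from $e$ to $-e$, the function $\xi$ is thus locally constant wherever it is positive. By continuity and Step 1, $\xi\equiv1/(d-2)$.

**Step 3: a functional equation.** Let $Q=f^{-1/(d-1)}$. As $1+1/\xi=d-1$, a point $m$ is an exact centre if and only if
$$
Q(m+x)=A(x)+B_m(x)\quad\text{for large }|x|,\tag{A.9}
$$
where $A$ and $B_m$ are continuous and positively homogeneous of degrees two and one, and $A>0$ off the origin. The function $A(x)=\lim_{t\to\infty}Q(tx)/t^2$ does not depend on $m$. Criterion (A.9) is preserved by affine changes of coordinates.

Write $B=B_0$. Applying (A.9) at $0$ and at $e$ gives $A(x+e)+B(x+e)=A(x)+B_e(x)$ for large $|x|$. Replacing $x$ by $x/t$, we find for each $x\neq0$ and all small $t>0$ that
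$$
A(x+te)+tB(x+te)=A(x)+tB_e(x).
$$
By Step 2, $A$ and $B$ are analytic on every line parallel to $e$ that misses the origin. On such a line, the coefficients of $t^2$ and $t^3$ give
$$
A''+2B'=0,\qquad A'''+3B''=0 .
$$
Hence $A'''=B''=0$. So $A$ is quadratic and $B$ is affine on these lines and, by continuity, on every line parallel to $e$.

**Step 4: the normal form.** Let $E$ be the linear span of the exact centres, and put $k=\dim E$. Choose a basis of $E$ consisting of exact centres. Write $x=u+y$, with $u\in E$ and $y$ in a fixed complement of $E$.

By Step 3, $A(u+y)$ is a polynomial of degree at most two in each coordinate of $u$, and hence a polynomial in $u$. It grows at most quadratically, so its total degree is at most two. Its quadratic part is $\lim_{t\to\infty}A(tu+y)/t^2=A(u)$. Likewise $B(u+y)=B(u)+B(y)$, with $B$ linear on $E$.

Choose linear coordinates on $E$ in which $A(u)=|u|^2$, and write $B(u)=-2u_0\cdot u$. Then
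$$
A(u+y)=|u|^2+2c(y)\cdot u+A(y)=|u+c(y)|^2+a(y)^2 .
$$
Here $c$ is continuous and positively homogeneous of degree one, and $a(y)^2=A\{y-c(y)\}>0$ for $y\neq0$. With $b(y)=B(y)+2u_0\cdot c(y)$, we obtain, outside a compact set,
$$
Q(u+y)=|u-u_0+c(y)|^2+a(y)^2+b(y)-|u_0|^2 .
$$

For $m\in E$, it follows that $Q(m+x)$ is the sum of $A(x)$, a function homogeneous of degree one, and the constant $|m-u_0|^2-|u_0|^2$. By (A.9), $m$ is exact precisely when $|m-u_0|=|u_0|$. Since $e$ is exact, $u_0\ne0$. Translating by $u_0$ and rescaling by $|u_0|$ gives (5) and the stated set of centres. The same expansion of $Q(m+x)$ proves the converse. ∎

## References

Arnold, B. C., Castillo, E. and Sarabia, J. M. (1999), *Conditional Specification of Statistical Models*, Springer.

Balkema, G. and Nolde, N. (2010), 'Asymptotic independence for unimodal densities', *Advances in Applied Probability* 42, 411–432.

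de Haan, L. and Ferreira, A. (2006), *Extreme Value Theory: An Introduction*, Springer.

de Haan, L. and Resnick, S. (1987), 'On regular variation of probability densities', *Stochastic Processes and their Applications* 25, 83–93.

Funk, P. (1929), 'Über Geometrien, bei denen die Geraden die Kürzesten sind', *Mathematische Annalen* 101, 226–237.

Gumbel, E. J. (1960), 'Bivariate exponential distributions', *Journal of the American Statistical Association* 55, 698–707.

Hansen, G., Herburt, I., Martini, H. and Moszyńska, M. (2020), 'Starshaped sets', *Aequationes Mathematicae* 94, 1001–1092.

Mackay, E. and Jonathan, P. (2023), 'Modelling multivariate extremes through angular-radial decomposition of the density function', arXiv:2310.12711.

Mackay, E., Murphy-Barltrop, C. J. R., Richards, J. and Jonathan, P. (2024), 'Deep learning joint extremes of metocean variables using the SPAR model', arXiv:2412.15808.

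Nolde, N. and Wadsworth, J. L. (2022), 'Linking representations for multivariate extremes via a limit set', *Advances in Applied Probability* 54, 688–717.

Papadopoulos, A. and Troyanov, M. (2014), 'From Funk to Hilbert geometry', in *Handbook of Hilbert Geometry*, European Mathematical Society.

Papastathopoulos, I., De Monte, L., Campbell, R. and Rue, H. (2023), 'Statistical inference for radial generalized Pareto distributions and return sets in geometric extremes', arXiv:2310.06130.

Simpson, E. S. and Tawn, J. A. (2024), 'Inference for new environmental contours using extreme value analysis', *Journal of Agricultural, Biological and Environmental Statistics*.

Sweeting, T. J. (1985), 'On domains of uniform local attraction in extreme value theory', *Annals of Probability* 13, 196–205.

Wadsworth, J. L. and Campbell, R. (2024), 'Statistical inference for multivariate extremes via a geometric approach', *Journal of the Royal Statistical Society, Series B* 86, 1243–1265.
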